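\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\def\sT{{\sf T}}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\rE{{\rm E}}
\def\Z{{\mathbb Z}}
\def\Group{{\mathfrak G}}
\def\Tr{{\rm Tr}}
\def\len{{\rm len}}
\def\eps{{\varepsilon}}
\def\btheta{{\boldsymbol \theta}}
\def\bg{{\boldsymbol g}}
\def\bR{{\boldsymbol R}}
\def\bT{{\boldsymbol T}}
\def\bX{{\boldsymbol X}}
\def\bY{{\boldsymbol Y}}
\def\id{{\boldsymbol I}}

\title{Group Synchronization on Grids by Path Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group synchronization, each vertex of a graph carries an unknown element of a compact
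matrix group, and each edge reveals a noisy version of the ratio of its two endpoints.
Abbe, Massouli\'e, Montanari, Sly and Srivastava proved that on the grid $\Z^d$, $d\ge 3$, at low
noise, the ratio between two vertices can be estimated accurately however far apart they are.
Their proof rests on the unpredictable paths of Benjamini, Pemantle and Peres.

We give a short proof that uses no such input. A random path is built from a coarser one by
choosing a uniform point in each block and joining consecutive points. One induction bounds an
exponential moment of the overlap of two such paths, for all endpoints and all $d\ge 3$, and a
second moment calculation finishes the proof. All constants are explicit, and the noise level
that we tolerate for weak recovery does not depend on the group.
\end{abstract}

\section{Introduction}

An instance of group synchronization consists of a graph $G=(V,E)$, a group $\Group$, and hidden
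labels $\btheta_x\in\Group$, $x\in V$. On each edge $(x,y)$ one sees a corrupted copy $\bY_{xy}$ of
the ratio $\btheta_x^{-1}\btheta_y$. The task is to infer the ratios between vertices that are not
adjacent. Here are two cases to keep in mind.

\begin{example}\label{ex:Z2}
The labels are signs, $\Group=\{+1,-1\}$. Each product $\btheta_x\btheta_y$ is reported wrongly with
probability $p<1/2$, independently over the edges.
\end{example}

\begin{example}\label{ex:SO2}
The labels are planar rotations, $\Group={\rm SO}(2)$. Each ratio is composed with a rotation by an
independent centered Gaussian angle of variance $\sigma^2$.
\end{example}

The product of the observations along a path loses its signal exponentially fast in the length of
the path. Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{AMMSS} asked whether the grid has
enough redundancy to make up for this:
\begin{quote}
\emph{On $\Z^d$, does some information about $\btheta_x^{-1}\btheta_y$ survive at all distances?}
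\end{quote}
Their main theorem says that it does, for $d\ge 3$ and low noise. The purpose of this note is to
give a simpler proof of that theorem.

The estimator of \cite{AMMSS} averages the product of the observations over a random path. Its
variance is controlled by an exponential moment of the overlap of two independent paths. This
method comes from oriented percolation, where Cox and Durrett \cite{CD} used it and credited it to
Kesten. The difficulty is to find the random path. Uniform oriented paths have small overlap when
$d\ge4$, but not when $d=3$. For that case, Benjamini, Pemantle and Peres \cite{BPP} built a walk on
$\Z$ from a spin system on a tree, showed by Fourier analysis that its position is hard to predict
from its past, and deduced exponential intersection tails for an oriented path made of two such
walks. H\"aggstr\"om and Mossel \cite{HM} gave other unpredictable walks, including one driven by a
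random drift that varies in time.

These paths run from a point to infinity, so more steps are needed to join two given points. The
proof in \cite{AMMSS} quotes \cite{BPP} and reflects the paths to reach a point on the diagonal. It
then multiplies diagonal estimators to reach a coordinate axis, and multiplies those to reach a
general vertex. Garban and Spencer \cite{GS} also rely on \cite{BPP} and on reflection in their proof
of continuous symmetry breaking on the Nishimori line.

We keep the path average and the second moment method of \cite{AMMSS}. Everything else, including
the result quoted from \cite{BPP}, is replaced by one induction (Lemma~\ref{lem:paths}). Two
observations make this possible.
\begin{description}
\item[Orientation is not needed.] An upper bound on the second moment is enough. Such a bound holds
for arbitrary self-avoiding paths, even if the group is not commutative.
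\item[Unoriented paths can be refined.] Read a path as a sequence of blocks, pick a uniform point in
each block, and connect the points. For $d\ge3$ this shrinks the overlap, except for a bounded
contribution from the two ends. The endpoints can be prescribed from the start.
\end{description}
Routing through random intermediate points, one coordinate at a time, is an idea of Valiant and
Brebner \cite{VB}, and hierarchical versions are used to control congestion on meshes
\cite{MMVW,BMX}. Nested blocks also appear in \cite{AMMSS}, in a majority scheme for signs in $d=2$.
To our knowledge, the overlap recursion proved here is new.

Section~\ref{sec:Results} sets up the model and states the theorem. Section~\ref{sec:Toy} explains
the role of the dimension, and Section~\ref{sec:Proof} contains the whole proof. The appendices
record two complements.

\vspace{0.3cm}
\noindent{\bf Notations.} Group elements are written in bold, and $\|\cdot\|_F$ is the Frobenius
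norm. Paths take nearest-neighbor steps in any direction. We write $\len(\gamma)$ for the number of
edges of $\gamma$, and $|\gamma\cap\gamma'|$ for the number of \emph{vertices} common to $\gamma$ and
$\gamma'$. Expectation over the observations is $\E$, and expectation over random paths is $\rE$.

\section{Main results}
\label{sec:Results}

The model is that of \cite{AMMSS}. Let $G$ be the grid on $V=\Z^d$, with each edge listed once in
$E$, and let $\Group$ be a compact subgroup of the orthogonal group ${\rm O}(m)$. The labels
$\btheta=(\btheta_x)_{x\in V}$ are arbitrary, and may be random. Given $\btheta$, the observations
$\bY=(\bY_{xy})_{(x,y)\in E}$ are independent, take values in $\Group$, and satisfy
\begin{align}
\E\{\bY_{xy}\,|\,\btheta\}=\lambda\,\btheta_x^{-1}\btheta_y \label{eq:Unbiased}
\end{align}
for some $\lambda\in(0,1]$. Nothing else is assumed about their laws. We put
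$\bY_{yx}=\bY_{xy}^{\sT}$, so that \eqref{eq:Unbiased} holds in both directions. In
Example~\ref{ex:Z2} we have $\lambda=1-2p$, and in Example~\ref{ex:SO2} we have
$\lambda=e^{-\sigma^2/2}$.

An estimator assigns to each pair $x,y\in V$ a $\Group$-valued measurable function $\bT_{xy}$ of $\bY$.

\begin{definition}[\cite{AMMSS}]
Weak recovery is solvable if, for some estimator, the total variation distance between the law of
$\btheta_x\bT_{xy}\btheta_y^{-1}$ and the Haar probability measure on $\Group$ has a positive limit
inferior as $\|x-y\|\to\infty$.
\end{definition}

We prove the following mean square bound, which is uniform in the distance.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $\ell=800(d+1)$. There is an estimator such that, for all $x,y\in\Z^d$,
\begin{align}
\E\Big\{\big\|\btheta_x\bT_{xy}\btheta_y^{-1}-\id_m\big\|_F^2\Big\}\le 4m\,\big(\lambda^{-2\ell}-1\big)\,.
\label{eq:Main}
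\end{align}
\end{theorem}

Both forms of the main theorem of \cite{AMMSS} follow. Parts (a) and (b) below are, respectively,
Theorem~1 and its strengthening Theorem~5 in the June 2017 arXiv version, with explicit constants.

\begin{corollary}\label{cor:main}
Let $d\ge3$ and $\ell=800(d+1)$.
\begin{enumerate}
\item[(a)] If $\Group$ is not the trivial group and $\lambda\ge(4/5)^{1/(2\ell)}$, then weak recovery
is solvable.
\item[(b)] If $\eps>0$ and $\lambda\ge\big(1+\eps^3/(4m)\big)^{-1/(2\ell)}$, then for all $x,y\in\Z^d$,
\[
\prob\Big\{\big\|\btheta_x\bT_{xy}\btheta_y^{-1}-\id_m\big\|_F\ge\eps\Big\}\le\eps\,.
\]
\end{enumerate}
\end{corollary}

The trivial group must be excluded from (a), since it carries only one probability measure. The
constants have not been optimized. As in \cite{AMMSS}, the formula for the estimator involves
$\lambda$. Appendix~\ref{app:Lambda} removes this dependence, so that one estimator serves for all
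$\lambda$.

\section{A toy example}
\label{sec:Toy}

This section is motivation only. In Example~\ref{ex:Z2}, suppose that $x$ and $y$ are joined by $b$
edge-disjoint paths of length $L$. The product along each path, divided by $\lambda^L$, is an
unbiased estimate of $\btheta_x\btheta_y$. The average of these $b$ estimates has variance
\[
\frac{\lambda^{-2L}-1}{b}\;\sim\;\frac{L}{b}\,\big(\lambda^{-2}-1\big)\qquad\text{as }\lambda\to1\,.
\]
The bundle therefore acts like a single edge whose variance has been multiplied by $L/b$.

A cube of side $L$ is crossed by $b=L^{d-1}$ parallel lines. This suggests that each change of scale
multiplies the noise by about $L^{2-d}$, which is a gain exactly when $d\ge3$. The same factor will
appear in \eqref{eq:Mean}.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:Proof}

We first construct the paths.

\begin{lemma}\label{lem:paths}
Let $d\ge3$ and $\ell=800(d+1)$. For all $x,y\in\Z^d$ there is a finitely supported probability
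measure $\mu_{xy}$ on self-avoiding paths from $x$ to $y$ such that two independent samples
$\gamma,\gamma'$ satisfy
\begin{align}
\rE\, e^{|\gamma\cap\gamma'|/\ell}\le e\,. \label{eq:Overlap}
\end{align}
\end{lemma}

\begin{proof}
Set $L=200$ and $K=(d+1)L$, so that $\ell=4K$. Tile the grid by the blocks
$B_u=Lu+\{0,\dots,L-1\}^d$, $u\in\Z^d$. Let $[a,b]$ be the shortest path from $a$ to $b$ that adjusts
the first coordinate, then the second, and so on. If $a\in B_u$ and $b\in B_v$, with $u,v$ equal or
adjacent, then:
\begin{enumerate}
\item[(i)] The path $[a,b]$ stays in the box $B_u\cup B_v$ and has at most $K$ vertices.
\item[(ii)] If $a$ and $b$ are independent and uniform in their blocks, any given vertex $z$ lies on
$[a,b]$ with probability at most $dL^{1-d}$. Indeed, $z$ can lie on the $j$-th of the $d$ legs only
if $b_k=z_k$ for all $k<j$ and $a_k=z_k$ for all $k>j$.
\end{enumerate}

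\noindent{\bf Construction.} By symmetry we may assume that $x=0$ and that $y$ has nonnegative
coordinates. We use induction on $\|y\|_1$. If $y\in B_0$, the deterministic path $[0,y]$ satisfies
\eqref{eq:Overlap} by (i). Otherwise $y\in B_v$, where $v$ has nonnegative coordinates and
$0<\|v\|_1<\|y\|_1$. Draw a coarse path $\Gamma=(u_0,\dots,u_n)$ from $\mu_{0v}$. Put $a_0=0$ and
$a_n=y$, and for $0<i<n$ choose $a_i\in B_{u_i}$ uniformly and independently. Concatenate the pieces
$[a_{i-1},a_i]$, $1\le i\le n$, and erase loops. Call the result $\gamma$, and let $\mu_{0y}$ be its law.

\medskip
\noindent{\bf Mean overlap.} Let $(\Gamma',\gamma')$ be an independent copy of $(\Gamma,\gamma)$, and
write $\rE_*$ for expectation given $\Gamma,\Gamma',\gamma'$. Let $N_i=|[a_{i-1},a_i]\cap\gamma'|$.
Then $N_i\le K$, so
\begin{align}
|\gamma\cap\gamma'|\le 2K+\sum_{1<i<n}N_i\,. \label{eq:Split}
\end{align}
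Since $\Gamma$ is self-avoiding, (i) shows that $B_u$ is accessible to at most two pieces if
$u\in\Gamma$, and to none otherwise. The same holds for $\Gamma'$. Hence at most
$2K|\Gamma\cap\Gamma'|$ vertices of $\gamma'$ lie in blocks of $\Gamma$, and each of them can
contribute to at most two of the $N_i$. By (ii),
\begin{align}
\sum_{1<i<n}\rE_*N_i\;\le\;2K|\Gamma\cap\Gamma'|\cdot2dL^{1-d}
\;=\;\frac{4d(d+1)}{L^{d-2}}\,|\Gamma\cap\Gamma'|\;\le\;\frac14\,|\Gamma\cap\Gamma'|\,. \label{eq:Mean}
\end{align}
This is the only use of $d\ge3$: the fraction equals $48/200$ for $d=3$ and decreases with $d$.

\medskip
\noindent{\bf Exponential moment.} Under the conditioning, $N_i$ is a function of $(a_{i-1},a_i)$. So
the $N_i$ with $i$ even are independent, and so are those with $i$ odd. Separate the two families by
Cauchy--Schwarz, and then use $e^s\le1+2s$ for $s\in[0,1]$. With sums and products over $1<i<n$,
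\[
\rE_*\,e^{\sum N_i/\ell}\;\le\;\prod\big(\rE_*\,e^{2N_i/\ell}\big)^{1/2}
\;\le\;\prod\Big(1+\frac{4\,\rE_*N_i}{\ell}\Big)^{1/2}
\;\le\;e^{2\sum\rE_*N_i/\ell}\;\le\;e^{|\Gamma\cap\Gamma'|/(2\ell)}\,,
\]
where the last step is \eqref{eq:Mean}. Now \eqref{eq:Split}, Jensen's inequality and the induction
hypothesis give
\[
\rE\,e^{|\gamma\cap\gamma'|/\ell}\;\le\;e^{1/2}\;\rE\,e^{|\Gamma\cap\Gamma'|/(2\ell)}
\;\le\;e^{1/2}\,\big(\rE\,e^{|\Gamma\cap\Gamma'|/\ell}\big)^{1/2}\;\le\;e\,.\qedhere
\]
\end{proof}

Next comes the second moment calculation of \cite{AMMSS}, adapted to unoriented paths. For
$\gamma=(z_0,\dots,z_k)$ write $\bY_\gamma=\bY_{z_0z_1}\cdots\bY_{z_{k-1}z_k}$, the empty product
being $\id_m$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define the $m\times m$ matrix
\begin{align}
S_{xy}=\sum_\gamma\mu_{xy}(\gamma)\,\lambda^{-\len(\gamma)}\,\bY_\gamma\,, \label{eq:Estimator}
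\end{align}
and let $\bT_{xy}$ be the point of $\Group$ nearest to $S_{xy}$ in Frobenius norm, with ties broken
lexicographically. The left side of \eqref{eq:Main} never exceeds $4m$, so we may assume that
$\lambda^{-2\ell}=e^s$ with $s\in[0,1]$.

Condition on $\btheta$. The matrices $\bX_{uv}=\btheta_u\bY_{uv}\btheta_v^{-1}$ are orthogonal, have
mean $\lambda\id_m$, and are independent for distinct edges. Their product along a path from $x$ to
$y$ is $\bX_\gamma=\btheta_x\bY_\gamma\btheta_y^{-1}$. Since our paths repeat no edge, the matrix
\[
M=\btheta_xS_{xy}\btheta_y^{-1}=\rE\big\{\lambda^{-\len(\gamma)}\bX_\gamma\big\}
\]
has mean $\id_m$.

Fix two self-avoiding paths $\gamma,\gamma'$ with $r$ edges in common, regardless of direction, and
note that $r\le|\gamma\cap\gamma'|$. Each of their other edges occurs exactly once in the product
$\bX_\gamma\bX_{\gamma'}^{\sT}$, so averaging over that edge replaces its factor by $\lambda\id_m$.
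The remaining factors multiply to an orthogonal matrix, whose trace is at most $m$. Thus
\[
\E\,\Tr\big(\bX_\gamma\bX_{\gamma'}^{\sT}\big)\le m\,\lambda^{\len(\gamma)+\len(\gamma')-2r}\,.
\]
We average over $\gamma,\gamma'$ and apply Jensen's inequality and Lemma~\ref{lem:paths}:
\[
\E\|M\|_F^2\;\le\;m\,\rE\,\lambda^{-2|\gamma\cap\gamma'|}
\;=\;m\,\rE\,e^{s|\gamma\cap\gamma'|/\ell}\;\le\;m\,e^s\;=\;m\,\lambda^{-2\ell}\,.
\]
Hence $\E\|M-\id_m\|_F^2=\E\|M\|_F^2-m\le m(\lambda^{-2\ell}-1)$. Finally, $\bT_{xy}$ is at least as
close to $S_{xy}$ as $\btheta_x^{-1}\btheta_y$ is, so
\[
\big\|\btheta_x\bT_{xy}\btheta_y^{-1}-\id_m\big\|_F=\big\|\bT_{xy}-\btheta_x^{-1}\btheta_y\big\|_F
\le2\,\big\|S_{xy}-\btheta_x^{-1}\btheta_y\big\|_F=2\,\|M-\id_m\|_F\,.
\]
Squaring and taking expectations proves \eqref{eq:Main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Part (b) is Markov's inequality applied to \eqref{eq:Main}. For (a), let
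$\bR=\btheta_x\bT_{xy}\btheta_y^{-1}$. If $\lambda=1$, then $\bR=\id_m$ almost surely, while
$\{\id_m\}$ has Haar measure at most $1/2$.

Suppose that $\lambda<1$, and let $H$ be the mean of a Haar distributed element of $\Group$. Then
$H\bg=H$ for all $\bg\in\Group$. Multiplying \eqref{eq:Unbiased} by $H$ gives $H=\lambda H$, so $H=0$
and the trace has Haar mean zero. On the other hand $\|\bR-\id_m\|_F^2=2m-2\,\Tr\,\bR$, so
\eqref{eq:Main} and $\lambda^{-2\ell}\le5/4$ give $\E\,\Tr\,\bR\ge m/2$. The trace takes values in
$[-m,m]$, so the total variation distance is at least $1/4$ for all $x,y$.
\end{proof}

\appendix

\section{Proof that $\lambda$ need not be known}
\label{app:Lambda}

Fix edge-disjoint unit squares $Q_1,Q_2,\dots$ in the grid, viewed as closed paths. Given $\btheta$,
the variables $\Tr(\bY_{Q_k})/m$ are independent and bounded, and by \eqref{eq:Unbiased} they have mean
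$\lambda^4$. By the strong law of large numbers their averages converge to $\lambda^4$ almost surely.
Thus $\lambda$ agrees almost surely with a fixed measurable function of $\bY$. Substituting this
function in \eqref{eq:Estimator} gives an estimator that depends only on $d$ and $\Group$, and
satisfies \eqref{eq:Main} for every $\lambda\in(0,1]$.

\section{Proof of exponential intersection tails for infinite paths}
\label{app:EIT}

Benjamini, Pemantle and Peres asked for a simpler construction of a measure on infinite paths in
$\Z^3$ with exponential intersection tails \cite[Section~5, Question~9 of the arXiv version]{BPP}.
Lemma~\ref{lem:paths} supplies one, if unoriented paths are allowed. By a diagonal argument, choose a
sequence $y\to\infty$ along which the law of the first $k$ steps under $\mu_{0y}$ converges for every
$k$. The limits are consistent, and define a measure on infinite self-avoiding paths from $0$. For two
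independent samples, \eqref{eq:Overlap} holds for the first $k$ steps, and hence for the whole paths by
monotone convergence. The two paths therefore share at least $j$ vertices with probability at most
$e^{1-j/\ell}$. This does not recover the results of \cite{BPP} on oriented percolation, which need
oriented paths.

\begin{thebibliography}{MMVW97}

\bibitem[AMM$^+$18]{AMMSS}
E.~Abbe, L.~Massouli\'e, A.~Montanari, A.~Sly, and N.~Srivastava,
\emph{Group synchronization on grids}, Math. Stat. Learn. \textbf{1} (2018), 227--256.
arXiv:1706.08561.

\bibitem[BMX08]{BMX}
C.~Busch, M.~Magdon-Ismail, and J.~Xi,
\emph{Optimal oblivious path selection on the mesh}, IEEE Trans. Comput. \textbf{57} (2008).

\bibitem[BPP98]{BPP}
I.~Benjamini, R.~Pemantle, and Y.~Peres,
\emph{Unpredictable paths and percolation}, Ann. Probab. \textbf{26} (1998), 1198--1211.
arXiv:math/9701227.

\bibitem[CD83]{CD}
J.~T. Cox and R.~Durrett,
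\emph{Oriented percolation in dimensions $d\ge4$: bounds and asymptotic formulas},
Math. Proc. Cambridge Philos. Soc. \textbf{93} (1983), 151--162.

\bibitem[GS21]{GS}
C.~Garban and T.~Spencer,
\emph{Continuous symmetry breaking along the Nishimori line}, arXiv:2109.01617 (2021).

\bibitem[HM98]{HM}
O.~H\"aggstr\"om and E.~Mossel,
\emph{Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$
dimensions}, Ann. Probab. \textbf{26} (1998), 1212--1231.

\bibitem[MMVW97]{MMVW}
B.~M. Maggs, F.~Meyer auf der Heide, B.~V\"ocking, and M.~Westermann,
\emph{Exploiting locality for data management in systems of limited bandwidth},
Proc. 38th IEEE Symposium on Foundations of Computer Science, 1997.

\bibitem[VB81]{VB}
L.~G. Valiant and G.~J. Brebner,
\emph{Universal schemes for parallel communication},
Proc. 13th ACM Symposium on Theory of Computing, 1981, 263--277.

\end{thebibliography}

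\end{document}
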